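# The regret of information maximization in many-armed bandit games

Claude

*Autonomous unpublished manuscript*

## Abstract

Information maximization plays a bandit game by pulling the arm that is most informative about the best mean reward. For a fixed number of Gaussian arms, an approximation of this rule attains the Lai–Robbins bound (Barbier-Chebbah et al., 2023), and the principle has been proposed for many-armed games. We determine the regret of the exact rule in that regime. For Gaussian rewards and a prior with positive density at its upper end, the Bayesian regret is of order $T^\gamma$ with an explicit exponent $\gamma>1/2$, whereas the optimal exponent is $1/2$. With unit variance, the uniform prior gives $\gamma\approx0.80$ and the Beta(2,1) prior gives linear regret. No fixed lookahead closes the gap. For Bernoulli rewards with a uniform prior, and for Gaussian rewards when good arms are rare, the obstruction applies to all policies: gathering a constant fraction of the attainable information forces polynomially suboptimal regret.

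## 1 Introduction

In a many-armed bandit game, the agent cannot afford to examine every arm. It must decide when to abandon an arm and draw a new one from the reservoir of unpulled arms. The benchmarks for this problem are known. When the means have a prior with positive density at its upper end, the optimal Bayesian regret with $K$ arms and $T$ rounds is $\min(K,\sqrt T)$ up to logarithms (Berry et al., 1997; Wang et al., 2008; Bayati et al., 2020).

Reddy et al. (2016) proposed to play bandit games by greedily reducing the posterior entropy of the best mean. The same criterion underlies max-value entropy search (Wang and Jegelka, 2017). Barbier-Chebbah et al. (2023) derived a closed-form approximation, AIM, and proved it asymptotically optimal for Gaussian rewards with $K$ fixed. AIM starts by pulling every arm, which is too costly for large $K$. Its authors therefore suggest two modifications in their Section 6: evaluating the information held by unpulled arms, and evaluating the gain of several pulls at once.

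To our knowledge, neither suggestion has been analysed. Barbier-Chebbah et al. (2025) identify over-exploration as the main risk of information maximization, and treat many-armed games numerically with a functional based on future losses. Russo and Van Roy (2022) showed that the exact optimum is too ambitious a learning target for Thompson sampling when arms are plentiful. We find a more delicate behaviour for information maximization. It can settle on good arms in an arbitrarily large reservoir, but it does so at the wrong polynomial rate.

**Contributions.** We study the rule that implements both suggestions exactly.

- We reduce it to a single-arm index, with an error bound for finite $K$.
- We obtain the exact order of its Gaussian regret, including a transition to linear regret (Theorem 1).
- We prove an inequality between information and regret for all policies. It shows that the two objectives conflict in several standard models (Theorem 2), where even horizon-long lookahead fails (Theorem 3).

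The exponent in Theorem 1 comes from a random walk below a square-root boundary. That problem goes back to Breiman (1967), and sharp one-sided asymptotics are due to Uchiyama (1980) and Denisov et al. (2025). We use the martingales of Novikov (1971) to prove the uniform estimate that we need.

**Organization.** Section 2 gives the setting and Section 3 derives the index. Section 4 states the regret bound, which Section 5 evaluates on examples. Section 6 treats other models and arbitrary policies. Complete proofs are in the appendix.

## 2 Setting

The means $\mu_1,\dots,\mu_K$, with $K\ge2$, are drawn independently from a known prior whose support has upper end $\mu_{\sup}$. Arm $k$ returns rewards with law $\mathcal N(\mu_k,\sigma^2)$. We work with the gaps $\delta_k=(\mu_{\sup}-\mu_k)/\sigma$, so that a pull of arm $k$ gives an observation with law $\mathcal N(\delta_k,1)$. The gaps have a density $p$ supported in $[0,D]$. Until Section 6 we assume that

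$$p(0)>0,\qquad |p(x)-p(0)|\le C_p\,x\quad\text{for all }x\ge0. \tag{A}$$

Let $\delta^*=\min_k\delta_k$, let $a_t$ be the arm pulled in round $t$, and let $\mathcal F_t$ be the history. The Bayesian regret, in units of $\sigma$, is

$$R(K,T)=\mathbb E\sum_{t=1}^T(\delta_{a_t}-\delta^*).$$

An arm is *opened* at its first pull. By exchangeability, we assume that arms are opened in the order $1,2,\dots$. Let $N_T$ be the number opened by round $T$. For $k<K$, the event $\{N_T\ge k\}$ is independent of $(\delta_k,\delta_K)$, and $\delta_k-\delta^*\ge(\delta_k-\delta_K)^+$. Since $\min(N_T,K-1)\ge N_T/2$, every policy satisfies

$$R(K,T)\ge\tfrac12\,\mathbb E(\delta_1-\delta_2)^+\;\mathbb E N_T. \tag{1}$$

After $n$ observations with sum $s$, an arm has posterior density $q(x)=p(x)e^{xs-nx^2/2}/M(n,s)$, where

$$M_j(n,s)=\int x^jp(x)e^{xs-nx^2/2}\,dx,\qquad M=M_0.$$

For a single arm, $S_n$ is the sum of its first $n$ observations. We write $\mathbb P$ for its law when $\delta\sim p$, and $\mathbb P_0$ for its law when $\delta=0$. On $n$ observations, $d\mathbb P/d\mathbb P_0=M(n,S_n)$.

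The constants $c,C>0$ may change from line to line. They depend only on the prior and, when it is fixed, on the lookahead $m$ defined below. We write $\asymp$ for equality up to such constants.

## 3 Information maximization with a reservoir of arms

### 3.1 The decision rule

Fix $m\ge1$, and let $U_k$ be the sum of $m$ hypothetical further observations of arm $k$. In each round, the rule $\mathrm{IM}_m$ pulls once an arm maximizing the mutual information under the current posterior,

$$I_k=I(\delta^*;U_k\mid\mathcal F_{t-1}).$$

The maximum is over all arms, opened or not, and ties are broken arbitrarily. The quantity $I_k$ is the expected decrease in the entropy of the best mean, so $\mathrm{IM}_1$ is the greedy entropy rule from which AIM is derived.

### 3.2 Reduction to an index: physical intuition

The minimum of many independent gaps is approximately exponential, with rate $\Lambda_0=\sum_jq_j(0)$. Observing arm $k$ changes one term of this sum. Two exponential laws with nearby rates have divergence about $(\Delta\Lambda_0)^2/(2\Lambda_0^2)$. The gain should therefore be proportional to the variance of the updated value of $q_k(0)$.

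Let $P_x$ be the law of $U_k$ given $\delta_k=x$, and $\bar P_k$ its predictive law. Let $L_k=1/M(n_k,s_k)$ be the ratio of posterior to prior density at $0$. The variance in question is $p(0)^2J_k$, where

$$J_k=L_k^2\,\chi^2(P_0\|\bar P_k),\qquad \chi^2(P_0\|\bar P_k)=\mathbb E_{U\sim\mathcal N(0,m)}\frac{M(n_k,s_k)}{M(n_k+m,s_k+U)}-1. \tag{2}$$

Lemma 2 makes this reduction rigorous. We normalize the index and name its value for an unopened arm:

$$G(n_k,s_k)=p(0)\sqrt{J_k/m},\qquad \kappa=G(0,0)>0.$$

Up to a small error, an arm is kept as long as its index exceeds $\kappa$.

### 3.3 The square-root boundary

For a promising arm with $n$ pulls, $q(0)^2$ is of order $n$, while the divergence in (2) is of order $1/n$. These powers cancel, and Lemma 1 shows that

$$G(n,s)=g(s/\sqrt n)+O(n^{-1/2}),\qquad g(z)=\frac{\varphi(z)}{\Phi(z)}\Big(z+\frac{\varphi(z)}{\Phi(z)}\Big).$$

Here $\varphi$ and $\Phi$ are the standard normal density and distribution function. Sampford (1953) proved that $0<g<1$ and $g'<0$ on $\mathbb R$. Moreover, $g(-\infty)=1$, $g(0)=2/\pi$ and $g(+\infty)=0$.

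An arm is thus abandoned when $S_n$ crosses $z_\star\sqrt n$, where $g(z_\star)=\kappa$. Even an arm with gap zero eventually crosses this boundary.

For $z>0$, define $\gamma(z)$ as the solution $\gamma\in(1/2,1)$ of

$$\int_0^\infty\big(e^{zx-x^2/2}-1\big)\,x^{-2\gamma}\,dx=0. \tag{3}$$

The integrand changes sign only at $x=2z$. After multiplication by $(2z)^{2\gamma}$, the integral therefore has a positive derivative in $\gamma$, and it increases from $-\infty$ to $+\infty$. Hence $\gamma(z)$ is unique and continuously differentiable. For fixed $\gamma$, the integral is negative at $z=0$ and tends to $+\infty$ with $z$. Thus $\gamma(0^+)=1$ and $\gamma(+\infty)=1/2$.

## 4 Regret bound

**Theorem 1.** *Assume (A) and fix $m\ge1$. The regret of $\mathrm{IM}_m$ satisfies the following.*

*(i) If $\kappa<2/\pi$, let $z_\star=g^{-1}(\kappa)$ and $\gamma=\gamma(z_\star)\in(1/2,1)$. Then*

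$$R(K,T)\ge c\min(K,T^\gamma)\quad\text{for all }K,T,$$

$$R(K,T)\le C\,T^\gamma\quad\text{for }K\ge CT^\gamma\ln T.$$

*(ii) If $\kappa>2/\pi$, then $R(K,T)\ge c\min(K,T)$. If $\kappa=2/\pi$, the lower bound in (i) holds for every $\gamma<1$, with $c$ depending on $\gamma$.*

*(iii) For a fixed prior, $\kappa=O(m^{-1/4})$, so $\gamma\to1/2$ as $m\to\infty$.*

The rule is therefore polynomially suboptimal whenever $K\ge T^{1/2+\epsilon}$ for a fixed $\epsilon>0$. Long lookaheads approach the optimal exponent, but no fixed lookahead attains it.

**Sketch of the proof.** An arm that survives $n$ pulls has a gap of order $n^{-1/2}$, an event of prior probability about $n^{-1/2}$. Its nearly driftless walk must also stay below the square-root boundary, which has probability of order $n^{1/2-\gamma}$. The lifetime of an arm thus has tail $n^{-\gamma}$, and about $T^\gamma$ arms are opened in $T$ rounds. Each costs a constant in expectation. For finite $K$, we enclose the pull counts between two families of independent stopping times. Appendix B gives the complete proof. ∎

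## 5 Examples

We take $\sigma=1$.

**Uniform prior.** Let the means be uniform on $[0,1]$, as in the experiments of Barbier-Chebbah et al. (2023). Jensen's inequality gives $M(1,u)\ge e^{u/2-1/6}$. For $m=1$ this yields $\kappa^2\le e^{7/24}-1<(2/\pi)^2$, so case (i) applies. Numerical evaluation of (2) and (3) gives these approximate values.

| $m$ | $\kappa$ | $z_\star$ | $\gamma$ |
|---|---|---|---|
| 1 | 0.49 | 0.58 | 0.80 |
| 100 | 0.28 | 1.30 | 0.64 |

**A better reservoir.** Let the means have density $2\mu$ on $[0,1]$, and take $m=1$. Then $p(0)=2$, and the Cauchy–Schwarz inequality gives

$$\kappa^2\ge4\,\frac{(\mathbb E\delta)^2}{1+\operatorname{Var}\delta}=\frac8{19}>\Big(\frac2\pi\Big)^2.$$

The regret is linear for $K\ge T$. This prior makes unopened arms so informative that the rule never settles.

## 6 Extensions

We consider two further models.

- **(B):** Bernoulli rewards with a uniform prior. Here $\delta_k=1-\mu_k$, and an observation is the indicator of a failure.
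- **(G$_\alpha$):** Gaussian rewards with $p(x)\asymp x^{\alpha-1}$ on $(0,D]$, where $\alpha>0$.

Define $H_T$ and $r_T$ by the table below. Its last column recalls the regret attainable up to logarithms (Berry et al., 1997; Wang et al., 2008; Bayati et al., 2020). In every row, $r_T$ is polynomially larger.

| Model | $H_T$ | $r_T$ | Attainable regret |
|---|---|---|---|
| (B) | $T$ | $T/\ln T$ | $\sqrt T$ |
| (G$_\alpha$), $1<\alpha<2$ | $T^{\alpha/2}$ | $(T/\ln T)^{\alpha/2}$ | $T^{\alpha/(\alpha+1)}$ |
| (G$_\alpha$), $\alpha\ge2$ | $T^{\alpha/2}$ | $T/\ln^2T$ | $T^{\alpha/(\alpha+1)}$ |

**Arbitrary policies.** In these models, the failure comes from the objective, however it is optimized.

**Theorem 2.** *Consider (B), or (G$_\alpha$) with $\alpha>1$.*

*(i) For $K\ge2T$, every policy satisfies*

$$I(\delta^*;\mathcal F_T)\le C\,\frac{H_T}{K^2}\,R(K,T).$$

*(ii) For $T$ large and $K\ge K_0(T)$, some policy has $I(\delta^*;\mathcal F_T)\ge cH_Tr_T/K^2$.*

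*Consequently, for $T$ large and $K\ge K_0(T)$, any policy that gathers a fraction $\theta$ of the largest attainable information has $R(K,T)\ge c\,\theta\,r_T$.*

This covers the policy that minimizes the expected final entropy by exact dynamic programming. Conversely, a Bernoulli policy with regret $O(\sqrt T)$ gathers only a fraction $O(\ln T/\sqrt T)$ of the attainable information.

**Arbitrary lookahead.** The lookahead may also vary with the round, for instance by taking the remaining time.

**Theorem 3.** *Let $T$ be large and $K\ge K_0(T)$.*

*(i) In (B), or (G$_\alpha$) with $\alpha>1$, the greedy rule with any history-dependent lookaheads $m_t\in\{1,\dots,T\}$ has $R(K,T)\ge c\,r_T$.*

*(ii) In (G$_\alpha$) with $\alpha<1$, the rule $\mathrm{IM}_m$ has $R(K,T)\ge cT$ for each fixed $m$.*

Both theorems are proved in Appendix C.

## 7 Conclusion

The optimality of information maximization does not extend from a fixed number of arms to a large reservoir. For Gaussian rewards under (A), the loss is given by the exponent (3), and it shrinks as the lookahead grows. For uniform Bernoulli arms, or when good Gaussian arms are rare, learning the best mean and minimizing regret are incompatible objectives. We have not proved a matching upper bound for $K$ below $T^\gamma\ln T$, and the threshold $K_0(T)$ in Section 6 is not explicit.

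# Appendix

## A Analytical approximation of the information gain

### A.1 An exact representation

Fix a history and an arm $k$. Let $Q_j$ be the posterior distribution function of $\delta_j$, let $\lambda_j=q_j/(1-Q_j)$, and let $\Lambda=\sum_j\lambda_j$. The posterior density of $\delta^*$ is $\Lambda(x)\exp(-\int_0^x\Lambda)$. Put $\rho_y=dP_y/d\bar P_k-1$, and write $\|\cdot\|_r$ for the norm of $L^r(\bar P_k)$.

Given $\delta^*=x$, arm $k$ attains the minimum with probability $\omega=\lambda_k(x)/\Lambda(x)$. Otherwise, $\delta_k$ has its posterior law conditioned to exceed $x$. The conditional law of $U_k$ therefore has density $1+\xi_x$ with respect to $\bar P_k$, where

$$\xi_x=\omega\rho_x+\frac{1-\omega}{1-Q_k(x)}\int_x^Dq_k(y)\rho_y\,dy=\omega\rho_x-\frac{1-\omega}{1-Q_k(x)}\int_0^xq_k(y)\rho_y\,dy. \tag{4}$$

The second form uses $\int q_k(y)\rho_y\,dy=0$. The first shows that $\|\xi_x\|_r\le\sup_y\|\rho_y\|_r$.

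Let $f(\xi)=(1+\xi)\ln(1+\xi)-\xi$, which satisfies $|f(\xi)-\xi^2/2|\le|\xi|^3$ for $\xi\ge-1$. Then $I_k$ is the posterior expectation of $d(\delta^*)$, where

$$d(x)=\int f(\xi_x)\,d\bar P_k,\qquad \big|d(x)-\tfrac12\|\xi_x\|_2^2\big|\le\|\xi_x\|_3^3. \tag{5}$$

For Gaussian rewards and any prior on $[0,D]$, set $\ell_y(u)=e^{yu-my^2/2}$ and $\bar\ell=\int q_k(y)\ell_y\,dy$. Then $\rho_y=\ell_y/\bar\ell-1$. With $W(u)=e^{C(1+|u|)}$, we have for $y\in[0,D]$

$$W^{-1}\le\ell_y\le W,\qquad|\ell_y-1|\le yW,\qquad|\ell_y-1-yu|\le y^2W.$$

Let $\bar x_j=M_j/M$ be the posterior moments. All powers of $W$ are integrable under $P_0$, so

$$\|\rho_y\|_3\le C,\quad\|\rho_y-\rho_0\|_3\le Cy,\quad\|\rho_0\|_3\le C\bar x_1,\quad\|\rho_0\|_2=\sqrt m\,\bar x_1+O(\bar x_2). \tag{6}$$

For the last estimate, note that $\|\rho_0\|_2$ is the $L^2(P_0)$ norm of $(\bar\ell-1)/\sqrt{\bar\ell}$. This function differs from $\bar x_1u$ by at most $\bar x_2$ times a power of $W$.

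### A.2 Asymptotics of the index

**Lemma 1.** *Assume (A).*

*(a) $1/M(n,s)\le C(1+\sqrt n+|s|)$ and $q(0)\bar x_1\le C$, with constants independent of $m$.*

*(b) $|G(n,s)-g(s/\sqrt n)|\le C/\sqrt n$ for all $n\ge1$ and $s\in\mathbb R$.*

*(c) For fixed $n$, $G(n,s)$ tends to $1$ as $s\to-\infty$ and to $0$ as $s\to+\infty$.*

*Proof.* The first bound in (a) follows by restricting the integral defining $M$ to $x\le c/(1+\sqrt n+|s|)$. By (6),

$$G=\frac{p(0)M_1}{M^2}+O\Big(\frac{M_2}{M^2}\Big),\qquad \frac{p(0)M_1}{M^2}=q(0)\bar x_1. \tag{7}$$

Both terms are at most $C/M$, which vanishes as $s\to+\infty$. As $s\to-\infty$, dominated convergence gives $M_j\sim p(0)\,j!\,|s|^{-j-1}$. This proves (c). By continuity, it also proves (b) and the rest of (a) for bounded $n$.

Now let $n$ be large, and put $z=s/\sqrt n$ and $w_j(z)=\int_0^\infty v^je^{vz-v^2/2}dv$. We have $w_0=\Phi/\varphi$ and $w_1=1+zw_0$, so $g=w_1/w_0^2$. For $j\le2$, the ratio $w_{j+1}/w_j$ is continuous, vanishes at $-\infty$, and is equivalent to $z$ at $+\infty$. It is thus at most $C(1+z^+)$. Substituting $x=v/\sqrt n$ and using (A) gives

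$$M_j=p(0)\,n^{-(j+1)/2}\,w_j(z)\Big(1+O\Big(\frac{1+z^+}{\sqrt n}\Big)\Big).$$

For $z\le c_1\sqrt n$ with $c_1$ small, the relative error is at most $1/2$. Both $G$ and $q(0)\bar x_1$ then equal $g(z)+O((1+z^+)g(z)/\sqrt n)$, and $(1+z^+)g(z)$ is bounded.

For $z>c_1\sqrt n$, integration over a small fixed interval of positive $x$ gives $M\ge ce^{cn}$. In that case $G$, $q(0)\bar x_1$ and $g(z)$ are all at most $Ce^{-cn}$. ∎

### A.3 The error for finite $K$

**Lemma 2.** *Assume (A). Suppose that at least $K/2$ arms are unopened and that $1+\sqrt{n_j}+|s_j|\le B$ for every arm $j$. If $\varepsilon=B\ln^2K/K$ is below a sufficiently small constant, then for every $k$,*

$$\big|2\Lambda_0^2I_k-m\,G(n_k,s_k)^2\big|\le C\varepsilon,\qquad\Lambda_0=\sum_jq_j(0).$$

*Proof.* We have $\Lambda_0\ge p(0)K/2$. Put $x_0=6\ln\Lambda_0/\Lambda_0$ and $\zeta=Bx_0$, so that $\zeta\ln\Lambda_0\le C\varepsilon$. Lemma 1(a) gives $q_j(0)\le CB$. Uniformly in $j$ and $x\in[0,x_0]$, it follows that

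$$q_j(x)=q_j(0)(1+O(\zeta)),\qquad Q_j(x)=O(\zeta),\qquad\Lambda(x)=\Lambda_0(1+O(\zeta)).$$

On this interval, $\delta^*$ has density $\Lambda_0e^{-\Lambda_0x}(1+O(\varepsilon))$. The remaining posterior mass is at most $e^{-\Lambda_0x_0/2}=\Lambda_0^{-3}$. Since $d$ is bounded by (5) and (6), that mass contributes $O(\Lambda_0^{-3})$ to $I_k$.

For $x\le x_0$, we have $\omega=(1+O(\zeta))q_k(0)/\Lambda_0=O(\zeta)$. By (6) and Lemma 1(a),

$$\|q_k(0)\rho_0\|_3\le C,\qquad \|q_k(0)(\rho_y-\rho_0)\|_3\le C\zeta\quad(y\le x_0).$$

The second form of (4) now gives

$$\big\|\xi_x-(\Lambda_0^{-1}-x)\,q_k(0)\rho_0\big\|_3\le C\zeta(\Lambda_0^{-1}+x).$$

Since $\|q_k(0)\rho_0\|_2^2=mG^2$ and $\Lambda_0^{-1}+x\le2\zeta$, (5) yields

$$d(x)=\tfrac12mG^2(\Lambda_0^{-1}-x)^2+O\big(\zeta(\Lambda_0^{-1}+x)^2\big).$$

Integrating against the density of $\delta^*$ and using $\int_0^\infty(1-v)^2e^{-v}dv=1$ proves the lemma. ∎

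## B Proof of Theorem 1

Generate an infinite sequence of independent arms, each with an infinite list of observations, and let the game use the first $K$. Write $S_{k,n}$ for the partial sums of arm $k$, and define

$$\tau_k(z,b)=\min\{n\ge1:S_{k,n}>z\sqrt n+b\}.$$

**Comparison with stopping times.** Suppose that $\kappa<2/\pi$, that $T$ is large, and that $K\ge T^\gamma$. Set $\eta=1/\ln T$. With $C_1$ and $b$ from Lemma 3 below, let $\tau_k^\pm=\tau_k(z_\star\pm C_1\eta,\pm b)$. Since $\gamma(\cdot)$ is locally Lipschitz, $n^{-\gamma(z_\star\pm C_1\eta)}\asymp n^{-\gamma}$ for $n\le T$. Lemma 4 therefore gives

$$\mathbb E[\tau_k^+\wedge T]\le CT^{1-\gamma},\qquad\mathbb P(\tau_k^->T)\ge cT^{-\gamma},\qquad\mathbb E[\delta_k\tau_k^+]\le C. \tag{8}$$

Let $\mathcal E$ be the event that $|S_{k,n}-n\delta_k|\le\sqrt{8T\ln T}$ for all $k,n\le T$. A union bound gives $\mathbb P(\mathcal E^c)\le2T^{-2}$. On $\mathcal E$, in every round that begins with at most $K/2$ opened arms, we claim:

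1. No arm $k$ receives more than $\tau_k^+$ pulls.
2. A new arm is opened only if every opened arm $k$ has at least $\tau_k^-$ pulls.

We argue by induction on the round. If $n_k\le\tau_k^+$, then $S_{k,n_k}$ is at most $C\sqrt T$ plus one increment. On $\mathcal E$, each increment is at most $D+2\sqrt{8T\ln T}$, and $S_{k,n_k}\ge-\sqrt{8T\ln T}$. Lemma 2 thus applies with $B=C\sqrt{T\ln T}$ and

$$\varepsilon\le CT^{1/2-\gamma}\ln^3T=o(\eta).$$

An arm with $G>\kappa+\eta$ is then strictly preferred to an unopened arm, and an unopened arm is strictly preferred to one with $G<\kappa-\eta$. By Lemma 3, the first case holds when $1\le n_k<\tau_k^-$, and the second holds when $n_k=\tau_k^+$. Both claims follow.

**Lower bound.** Let $N=\lfloor c_2T^\gamma\rfloor$ with $c_2\le1/2$. On $\mathcal E\cap\{N_T\le N\}$, the first claim gives

$$T\le\sum_{k\le N}(\tau_k^+\wedge T). \tag{9}$$

For $c_2$ small, (8) and Markov's inequality bound the probability of (9) by $1/2$. Hence $\mathbb EN_T\ge cT^\gamma$, and (1) gives the lower bound.

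If $K<T^\gamma$, apply this result at the horizon $\lfloor K^{1/\gamma}\rfloor$ and use that regret is nondecreasing in $T$. Bounded values of $K$ or $T$ are covered by (1), since $N_T\ge1$.

**Upper bound.** Let $N^*$ be the first $k$ with $\tau_k^->T$. By (8), it is geometric with mean at most $CT^\gamma$. Thus $\mathbb P(N^*>K/2)\le1/T$ when $K\ge CT^\gamma\ln T$ with $C$ large. On $\mathcal E\cap\{N^*\le K/2\}$, the second claim shows that arm $N^*+1$ is never opened. The first claim and Wald's identity then give

$$R(K,T)\le\mathbb E\sum_{k\le N^*}\delta_k\tau_k^++3D=\mathbb EN^*\;\mathbb E[\delta_1\tau_1^+]+3D\le CT^\gamma.$$

For bounded $T$, we use $R(K,T)\le DT$. This proves (i).

**Parts (ii) and (iii).** If $\kappa>2/\pi$, choose $z<0$ with $g(z)<\kappa$. Take the fixed $\eta$ and $b$ of Lemma 3(b), and set $\tau_k^+=\tau_k(z,b)$. Lemma 4(b) gives $\mathbb E\tau_k^+<\infty$. The lower bound argument uses only the first claim, so it applies with $\gamma=1$.

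If $\kappa=2/\pi$, the same argument applies to every fixed $z>0$ with exponent $\gamma(z)$, and $\gamma(0^+)=1$.

Finally, (2) and Lemma 1(a) give $\kappa^2\le p(0)^2m^{-1}\mathbb E_0[1/M(m,S_m)]\le Cm^{-1/2}$, with $C$ independent of $m$. Hence $z_\star\to\infty$ and $\gamma\to1/2$. ∎

### B.1 Auxiliary lemmas

**Lemma 3.** *(a) If $\kappa<2/\pi$, there are $C_1,b>0$ such that, for all small $\eta>0$ and all $n\ge1$,*

$$s\le(z_\star-C_1\eta)\sqrt n-b\ \Longrightarrow\ G(n,s)>\kappa+\eta,$$

$$s>(z_\star+C_1\eta)\sqrt n+b\ \Longrightarrow\ G(n,s)<\kappa-\eta.$$

*(b) For any $\kappa$ and any $z$ with $g(z)<\kappa$, there are $\eta,b>0$ such that $G(n,s)<\kappa-\eta$ whenever $n\ge1$ and $s>z\sqrt n+b$.*

*Proof.* We have $g'\le-c$ on $[z_\star-1,z_\star+1]$. Take $C_1=1/c$, and take $b$ such that $cb$ exceeds the constant in Lemma 1(b). That lemma and the monotonicity of $g$ prove (a) whenever $C_1\eta+b/\sqrt n\le1$. For small $\eta$, this covers all $n$ beyond a fixed $n_0$. For $n\le n_0$, use Lemma 1(c) and enlarge $b$. Part (b) follows in the same way with $\eta=(\kappa-g(z))/2$. ∎

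**Lemma 4.** *Assume (A), and let $\tau=\tau_1(z,b)$.*

*(a) Fix $b\in\mathbb R$. Uniformly in $n\ge1$ and in $z$ in a compact subset of $(0,\infty)$, we have $\mathbb P(\tau>n)\asymp n^{-\gamma(z)}$ and $\mathbb E[\delta\tau]\le C$.*

*(b) If $z<0$ and $b\ge0$, then $\mathbb E\tau<\infty$.*

*Proof.* (a) Put $\nu=2\gamma(z)-1\in(0,1)$, $Y_n=(S_n-b)/\sqrt n$, and

$$\psi(y)=\int_0^\infty\big(1-e^{xy-x^2/2}\big)x^{-1-\nu}dx.$$

The function $\psi$ is concave and strictly decreasing, and $\psi(z)=0$ by (3). In particular, $\psi(y)\le C(1+|y|)$. Completing the square also gives $|\psi'(y)|\le Ce^{y^2/2}$. Define

$$u_n=n^{\nu/2}\psi(Y_n)=\int_0^\infty\big(1-e^{x(S_n-b)-nx^2/2}\big)x^{-1-\nu}dx.$$

On $\{\tau>1\}$ we have $S_1-b\le z$. Given such an $S_1$, the bracket has $\mathbb P_0$-mean absolute value at most $C_n(1+|S_1|)\min(x,1)$. Fubini's theorem then shows that $u_n\mathbf 1\{\tau>1\}$, $n\ge1$, is a $\mathbb P_0$-martingale. Optional stopping gives

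$$\mathbb E_0[u_n;\tau>n]=\mathbb E_0[\psi(Y_1)^+]+\mathbb E_0[|u_\tau|;1<\tau\le n].$$

The first term is $\asymp1$. For the second, condition on $\tau=j\ge2$ and on the first $j-1$ observations. The overshoot $V=S_j-z\sqrt j-b$ has the law of $Z-h$ given $Z>h$, where $Z$ is standard normal and $h\ge0$. It is therefore stochastically at most $|Z|$. Since $\nu<1$,

$$|u_j|\le j^{(\nu-1)/2}\,V\,|\psi'(z+V/\sqrt j)|\le CVe^{(z+V/\sqrt2)^2/2},$$

which has bounded conditional expectation. Hence

$$\mathbb E_0[\psi(Y_n);\tau>n]\asymp n^{-\nu/2}. \tag{10}$$

Both $\psi(Y_n)^+$ and $\mathbf 1\{\tau>n\}$ are nonincreasing functions of the independent observations, so Harris's inequality makes them positively correlated. Since $\mathbb E_0\psi(Y_n)^+\ge c$, (10) implies $\mathbb P_0(\tau>n)\le Cn^{-\nu/2}$. Wald's second identity then gives

$$\mathbb E_0[S_n^2;\tau>n]\le\mathbb E_0[\tau\wedge n]\le Cn^{1-\nu/2}.$$

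For $A\ge1$, the event $\{Y_n<-A\}$ thus contributes at most $(C/A)n^{-\nu/2}$ to (10). Taking $A$ large and fixed, we obtain

$$\mathbb P_0(\tau>n,\ Y_n\ge-A)\ge cn^{-\nu/2}.$$

We now return to the prior through the identities

$$\mathbb P(\tau>n)=\mathbb E_0[M(n,S_n);\tau>n],\qquad\mathbb E[\delta;\tau>n]=\mathbb E_0[M_1(n,S_n);\tau>n].$$

On $\{\tau>n\}$ we have $S_n\le C\sqrt n$. Since $p$ is bounded, this gives $M\le Cn^{-1/2}$ and $M_1\le C/n$. If also $Y_n\ge-A$, Lemma 1(a) gives $M\ge cn^{-1/2}$. Therefore $\mathbb P(\tau>n)\asymp n^{-(1+\nu)/2}$ and $\mathbb E[\delta;\tau>n]\le Cn^{-1-\nu/2}$. Summing the last bound proves (a).

(b) In this case the overshoot has the same conditional form with $h\ge z$, so its mean is bounded. Thus

$$0=\mathbb E_0S_{\tau\wedge n}\le z\,\mathbb E_0\sqrt{\tau\wedge n}+b+C,$$

and $\mathbb E_0\sqrt\tau<\infty$. The change of measure above gives $\mathbb E\tau\le1+C\sum_{n\ge1}n^{-1/2}\mathbb P_0(\tau>n)<\infty$. ∎

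## C Proofs of the extensions

In both models, let $L(x)$ be the ratio of posterior to prior density of an arm. It is bounded and continuous, and the index is $J=L(0)^2\chi^2(P_0\|\bar P)$.

Write $L^{(n)}$ for the value of $L(0)$ after $n$ pulls. This is the likelihood ratio $d\mathbb P_0/d\mathbb P$ of those observations. For $m=1$, the index is the conditional expectation of $(L^{(n+1)})^2-(L^{(n)})^2$. For any bounded stopping time $\tau$, it follows that

$$\mathbb E\sum_{n<\tau}J(n,S_n)=\mathbb E\big[(L^{(\tau)})^2\big]-1=\mathbb E_0L^{(\tau)}-1. \tag{11}$$

### C.1 Proof of Theorem 2

**Part (i).** Take $m=T$, and let $H=\sup_x\chi^2(P_x\|\bar P)$ for an unopened arm. We first show that $H\le CH_T$.

In (B), the predictive law is uniform on $\{0,\dots,T\}$, so $H\le T$. In (G$_\alpha$), put $Z=(u-Tx)/\sqrt T$. For $x\in[0,D]$,

$$\frac{d\bar P}{dP_x}(u)\ge\mathbb P\big(|\delta-x|\le T^{-1/2}\big)\,e^{-|Z|-1/2}\ge cT^{-\alpha/2}e^{-|Z|}.$$

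Integrating the reciprocal under $P_x$ gives $H\le CT^{\alpha/2}$.

Next consider $K'$ unopened arms, and let $F$ be the prior distribution function. In (4) we have $\omega=1/K'$. Using its second form when $F(x)\le1/2$ and its first form otherwise gives

$$\|\xi_x\|_2\le\sqrt H\,\big(1/K'+2F(x)\big).$$

The value of $F$ at the smallest gap is a minimum of $K'$ uniform variables, whose first two moments are at most $1/K'$ and $2/K'^2$. Since relative entropy is at most $\chi^2$, the $T$ observations of one arm carry at most $13H/K'^2$ information about that smallest gap.

Now take any policy and condition on its internal randomness, which can only increase the information. Whenever it opens an arm, reveal that arm's first $T$ observations to an outside observer. The revealed lists determine $\mathcal F_T$, and the lists before the $k$th determine whether $N_T\ge k$.

Condition on those earlier lists. The variable $\delta^*$ is a function of $(\delta_j)_{j<k}$ and $\min_{j\ge k}\delta_j$, and the former is independent of arms $k,\dots,K$. If the $k$th list is revealed, it therefore carries at most $13H/(K-k+1)^2$ information about $\delta^*$. For $K\ge2T$, the chain rule gives

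$$I(\delta^*;\mathcal F_T)\le52H\,\mathbb EN_T/K^2.$$

Inequality (1) completes the proof of (i).

**Part (ii).** Let $n=\lfloor T/2\rfloor$, and let $\tau$ be the stopping time of Lemma 6 below. Test arms in turn, pulling each $\tau\wedge n$ times. Start a new test whenever at most $n$ rounds have been used, and pull arm 1 after the last test.

Every test is completed within the horizon. By Wald's identity and Lemma 6(a), the expected number of tests is at least $n/\mathbb E[\tau\wedge n]\ge cr_T$.

This policy does not depend on $K$. With $m=1$, the chain rule reads $I(\delta^*;\mathcal F_T)=\mathbb E\sum_tI_{a_t}$. Lemma 5 and Fatou's lemma give

$$\liminf_{K\to\infty}2K^2I(\delta^*;\mathcal F_T)\ge\mathbb E\sum_tJ_{a_t}\ge c\,r_T\big(\mathbb E_0L^{(\tau\wedge n)}-1\big)\ge c\,r_TH_T.$$

The last two steps use (11) with Wald's identity, and then Lemma 6(c). ∎

### C.2 Proof of Theorem 3

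**Part (i).** Fix the first $T$ observations of the first $T$ arms. There are finitely many possible vectors of pull counts and finitely many lookaheads $m\le T$. By Lemmas 5 and 6(b), there is thus an almost surely finite threshold for $K$ beyond which no arm $k$ receives more than $\tau_k$ pulls.

Choose $K_0(T)$ that exceeds this threshold with probability at least $3/4$. As in (9), Markov's inequality and Lemma 6(a) give $\mathbb P(N_T\le N)\le1/4+CN/r_T$. Hence $\mathbb EN_T\ge cr_T$, and (1) applies.

**Part (ii).** Suppose $D\sqrt n\ge1$. Put $z=s/\sqrt n$ and $v_j=\int_0^{D\sqrt n}y^{\alpha-1+j}e^{yz-y^2/2}dy$. By (6),

$$\sqrt J\le CM_1/M^2\le Cn^{(\alpha-1)/2}\,v_1/v_0^2.$$

For $z\le0$, we have $v_0\ge c(1+|z|)^{-\alpha}$ and $v_1\le C(1+|z|)^{-\alpha-1}$. For $z>0$, we have $v_0\ge ce^{z/2}$, and splitting the integral at $4z$ gives $v_1\le4zv_0+C$.

Since $\alpha<1$, the ratio $v_1/v_0^2$ is bounded, and $J\to0$ uniformly in $s$ as $n\to\infty$. After a fixed number $n_0$ of pulls, every arm therefore has a smaller index than an unopened arm. The argument of (i) applies with $\tau=n_0$. ∎

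### C.3 Auxiliary lemmas

**Lemma 5.** *In (B) or (G$_\alpha$), fix a history, an arm $k$ and a lookahead $m$. Then $2K^2I_k\to J_k$ as $K\to\infty$.*

*Proof.* Constants in this proof may depend on the history. Replace every gap $x$ by $y=F(x)$, where $F$ is the prior distribution function. This preserves mutual information. Unopened arms become uniform on $[0,1]$, and the finitely many opened arms have bounded densities $L_j(F^{-1}(y))$. The functions $\rho_y$ are bounded in $L^3$ and converge in $L^3$ to $\rho_0$ as $y\to0$.

At $y=v/K$, we have $\Lambda(y)/K\to1$. Equation (4) gives $K\xi_{v/K}\to(1-v)L_k(0)\rho_0$ in $L^3$.

We also have $\|K\xi_{v/K}\|_3\le C(1+v)$. When $Q_k(y)\le1/2$, this follows from the second form of (4). Otherwise $y\ge c$, and it follows from the first form.

Finally, the density of $KF(\delta^*)$ tends to $e^{-v}$ and is at most $Ce^{-v/2}$ for large $K$. The result follows from (5) by dominated convergence. ∎

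**Lemma 6.** *In (B), or (G$_\alpha$) with $\alpha>1$, for $T$ large there is a single-arm stopping time $\tau\ge1$ with the following properties.*

*(a) $\mathbb E[\tau\wedge T]\le CT/r_T$.*

*(b) If $\tau\le T$, the index after $\tau$ pulls is strictly below that of an unopened arm, for every $m\le T$.*

*(c) $\mathbb E_0L^{(\tau\wedge\lfloor T/2\rfloor)}\ge cH_T$.*

*Proof.* In (B), let $\tau$ be the time of the first failure, as in the one-failure strategy of Berry et al. (1997). Then $\mathbb P(\tau>n)=1/(n+1)$, which gives (a). A failure makes $L(0)=0$, whereas an unopened arm has index $m$. This gives (b). Under $\mathbb P_0$ there are no failures and $L^{(n)}=n+1$, which gives (c).

In (G$_\alpha$), take a large constant $A$ and set

$$\tau=\min\big\{n\ge1:S_n>A(\sqrt{n\ln T}+\ln T)\big\}.$$

For $n\ge\ln T$, split according to whether $\delta\le3A\sqrt{\ln T/n}$. This gives

$$\mathbb P(\tau>n)\le C(\ln T/n)^{\alpha/2}+T^{-A^2/2},$$

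and summation proves (a).

At $n=\tau\le T$, restrict the integral defining $M$ to $[r/2,r]$, where $r=\min(D,\sqrt{\ln T/n})$. For $A$ and $T$ large,

$$M(n,S_n)\ge cT^{-\alpha/2}\,T^{(A\min(D,1)-1)/2}\ge T^\alpha.$$

The function $M$ increases in $s$ and decreases in $n$, and $M(2T,u)\ge cT^{-\alpha/2}e^{-|u|/\sqrt T}$. Since $S_n>0$, equation (2) gives, uniformly in $m\le T$,

$$J\le\frac1{M(n,S_n)}\,\mathbb E_{U\sim\mathcal N(0,m)}\frac1{M(2T,U)}\le CT^{-\alpha/2}.$$

By data processing, the index of an unopened arm is at least its value for $m=1$, which is a positive constant. This proves (b).

For (c), let $n=\lfloor T/2\rfloor$. Since $\mathbb P_0(\tau\le n)\le T^{1-A^2/2}$, the event $\{\tau>n,\ S_n\le0\}$ has $\mathbb P_0$-probability at least $1/4$. On this event, $L^{(n)}\ge1/M(n,0)\ge cT^{\alpha/2}$. ∎
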